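# A Short Potential Proof of the Dynamic Regret Bound for Multi-Objective Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the main theorem of *Multi-Objective Online Learning*, the dynamic regret bound for Online Mirror Multiple Descent. The hypotheses are unchanged: bounded convex Lipschitz losses on a compact convex set, temporal variability at most $V_T$, a strongly convex regularizer with Lipschitz Bregman divergence, and the same range of step sizes. The original argument uses a max-min formula for the regret, a path-length bound, a partition of time into blocks, and a variation estimate for the reweighted losses. We replace them with an elementary scalarization inequality and one telescoping sum, whose potential is a Moreau envelope of the current optimality gap. The proof covers every sequence of composition weights and lowers the coefficient of the weight movement by a factor of eight. The $O(V_T^{1/3}T^{2/3})$ rate of the tuned regularized variant follows for $\Omega(1)\le V_T\le o(T)$.

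## 1 Introduction

A learning system is often judged by several losses at once, and a decision that lowers one may raise another. Gradient methods for such problems move along a convex combination of the individual gradients (Désidéri, 2012; Sener and Koltun, 2018). When data arrive as a stream, the losses change from round to round, and so do the weights of the combination.

The paper *Multi-Objective Online Learning* (Anonymous, 2022), henceforth MOL, studies this setting. It measures regret by the cumulative Pareto suboptimality gap and introduces Online Mirror Multiple Descent (OMMD). Its Theorem 1 bounds the regret in terms of the composite gradients, the movement of the weights, and the temporal variability $V_T$ of the losses. A later version (Jiang et al., 2023) centers on a different, sequence-wise regret. All our references to numbered results are to the 2022 version.

The proof in MOL follows the standard route to temporal-variability bounds. One cuts the horizon into blocks, competes with a fixed point in each block, and estimates how far that point falls behind the round-by-round optima (Besbes et al., 2015; Jadbabaie et al., 2015; Zhang et al., 2018; Zhang et al., 2020). MOL applies this scheme to losses whose scalarization changes in every round, which requires several further lemmas.

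In this paper, we prove the theorem without dividing the horizon. We fix one scalarization, let $e_t(u)$ be the optimality gap of a point $u$ for it at round $t$, and follow the single number

$$\Phi_t=\min_{u\in\mathcal X}\Big\{w_t\,e_t(u)+\frac1\eta B_R(u,x_t)\Big\}.$$

Here $x_t$ is the current decision, $\eta$ is the step size, $B_R$ is the Bregman divergence, and $w_t$ is an explicit weight. Because $\Phi_t$ is bounded, its minimizer is nearly optimal at round $t$. Because that minimizer is also a candidate in $\Phi_{t+1}$, the Bregman terms telescope, however far the minimizer moves between rounds.

The ingredients have precedents. Moreau envelopes serve as potentials in weakly convex optimization (Davis and Drusvyatskiy, 2019; Zhang and He, 2018). The closest argument is that of Cai et al. (2025), who telescope the envelope of a fixed function in this way to bound the proximal regret of gradient descent and mirror descent. For smooth time-varying problems, Kamijima et al. (2026) use a weighted gap plus a squared distance, with the comparator held fixed over a window. Bounding a Pareto gap by a scalarized gap is the easy half of MOL's Proposition 1, and it has bandit analogues (Xu and Klabjan, 2023; Guan and Xu, 2026). Comparing the moving weights with one fixed vector appears in MOL's appendix on static regret.

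In summary, our contribution is to take the envelope of the changing optimality gap itself, with a weight that falls to zero at the horizon. This yields the full theorem, with its stated constants, from one inequality per round.

## 2 Preliminaries

This section fixes the notation for online learning and for Pareto optimality.

### 2.1 Online Convex Optimization

In **online convex optimization** (Zinkevich, 2003), a learner picks $x_t$ from a nonempty compact convex set $\mathcal X\subset\mathbb R^n$ and then observes a convex loss, for $t=1,\dots,T$. We fix a norm $\|\cdot\|$ on $\mathbb R^n$ and write $\|\cdot\|_*$ for its dual.

A differentiable convex regularizer $R$ has Bregman divergence $B_R(u,x)=R(u)-R(x)-\langle\nabla R(x),u-x\rangle$. Given a vector $g_t$ and a step size $\eta>0$, **online mirror descent** sets

$$x_{t+1}=\arg\min_{x\in\mathcal X}\ \eta\langle g_t,x\rangle+B_R(x,x_t).\tag{1}$$

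### 2.2 Multi-Objective Optimization

Let $H=(h^1,\dots,h^m)^\top:\mathcal X\to\mathbb R^m$, and let $\Delta_m$ be the probability simplex in $\mathbb R^m$.

**Definition 1 (Pareto set).** A point $x$ dominates $x'$ if $H(x)\le H(x')$ coordinatewise and $H(x)\ne H(x')$. The Pareto set $\mathcal P_{\mathcal X}(H)$ consists of the undominated points of $\mathcal X$.

**Definition 2 (Pareto suboptimality gap; Turgay et al., 2018).** The gap of $x$ relative to a set $\mathcal K\subset\mathcal X$ is

$$\Delta(x;\mathcal K,H)=\inf\{\epsilon\ge0:\ \forall u\in\mathcal K\ \exists i,\ h^i(x)-\epsilon<h^i(u)\}.$$

## 3 Multi-Objective Online Convex Optimization

In the framework of MOL, the loss at round $t$ is a vector $F_t=(f_t^1,\dots,f_t^m)^\top$ of continuous convex functions on $\mathcal X$. The multi-objective dynamic regret is

$$R_{\rm MOD}(T)=\sum_{t=1}^T\Delta\big(x_t;\mathcal P_{\mathcal X}(F_t),F_t\big).$$

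An upper bound on this quantity does not require an exact formula for it. We use only the following inequality.

**Proposition 1.** *For every $x\in\mathcal X$, $\mathcal K\subset\mathcal X$ and $\lambda\in\Delta_m$,*

$$\Delta(x;\mathcal K,F_t)\le\lambda^\top F_t(x)-\min_{u\in\mathcal X}\lambda^\top F_t(u).$$

## 4 Online Mirror Multiple Descent

We recall the algorithm of MOL and then state its guarantees. The proofs are in Appendix C.

### 4.1 The Algorithm

Let $\nabla F_t(x)$ be the $n\times m$ matrix whose columns are the gradients, or subgradients, $\nabla f_t^i(x)$.

**Algorithm 1 (OMMD).** Choose $x_1\in\mathcal X$, $\lambda_0\in\Delta_m$, $\eta>0$ and $\alpha\ge0$. For $t=1,\dots,T$:

1. Play $x_t$ and observe $F_t$.
2. Choose $\lambda_t\in\Delta_m$ to minimize $Q_t(\lambda)=\|\nabla F_t(x_t)\lambda\|_*^2+\alpha\|\lambda-\lambda_{t-1}\|_1$.
3. Apply (1) with $g_t=\nabla F_t(x_t)\lambda_t$.

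The case $\alpha=0$ is OMMD-I, and the case $\alpha>0$ is OMMD-II.

MOL writes the gradient norm as $\|\cdot\|_2$ in its main text and as $\|\cdot\|_*$ in its proofs and detailed bounds. We follow the latter, general form. The two agree in Euclidean geometry. Appendix A also treats the Euclidean solver combined with another geometry.

### 4.2 Analysis

Throughout, $\mathcal X$ has diameter at most $D$, and $|f_t^i(x)|\le F$ for all $t$, $i$ and $x\in\mathcal X$. These conditions and the next three are those of MOL. All constants are positive.

**Assumption 1 (Bregman divergence).** $R$ is 1-strongly convex for $\|\cdot\|$, and $B_R(x,z)-B_R(y,z)\le\gamma\|x-y\|$ for $x,y,z\in\mathcal X$.

**Assumption 2 (Temporal variability).** Every objective $i$ satisfies $\sum_{t=1}^{T-1}\sup_{x\in\mathcal X}|f_t^i(x)-f_{t+1}^i(x)|\le V_T$.

**Assumption 3 (Lipschitz continuity).** Every $f_t^i$ is $G$-Lipschitz, with $\|\nabla f_t^i(x)\|_*\le G$ on $\mathcal X$.

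We use Assumption 1 only through the following consequence, whose upper bound is the case $y=z$:

$$\tfrac12\|u-x\|^2\le B_R(u,x)\le\gamma D\qquad(u,x\in\mathcal X).\tag{2}$$

The potential argument gives a bound that does not depend on how the weights are selected.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold. Let $\lambda_0,\dots,\lambda_T\in\Delta_m$ be arbitrary, and run (1) with $g_t=\nabla F_t(x_t)\lambda_t$ and any $\eta>0$. For every real $\delta\in(0,T]$,*

$$R_{\rm MOD}(T)\le2\delta V_T+\frac{\gamma DT}{\eta\delta}+\sum_{t=1}^T\Big(\frac\eta2\|g_t\|_*^2+2F\|\lambda_t-\lambda_0\|_1\Big).$$

The main theorem follows by substituting one value of $\delta$.

**Theorem 1 (MOL, Theorem 1).** *Suppose Assumptions 1–3 hold and $\frac{4V_T}{G^2T}\le\eta\le\frac{4V_T}{G^2}$. For OMMD-I, OMMD-II, or any other choice of weights $\lambda_t\in\Delta_m$,*

$$R_{\rm MOD}(T)\le\frac{\eta G^2T}{2}+\frac\eta2\sum_{t=1}^T\Big(\|\nabla F_t(x_t)\lambda_t\|_*^2+\frac{8FG^2T^2}{V_T}\|\lambda_t-\lambda_{t-1}\|_1\Big)+\frac{4\gamma DV_T}{\eta^2G^2}.$$

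*Moreover, the factor $8$ can be replaced by $1$.*

**Remark.** The table shows what becomes of each part of the original proof.

| Part of the proof in MOL | In this paper |
|---|---|
| Max-min formula (Proposition 1, Lemma 2) | Only the elementary upper bound is used |
| One-step mirror descent inequality (Lemma 3) | Kept, and proved below |
| Path-length bound (Lemma 4) | Not needed |
| Variation of the reweighted losses (Lemma 5) | Not needed |
| Blocks, block optima and within-block estimates (proof of Lemma 1) | Replaced by the one-round inequality (6) |

The potential also removes a rounding issue that arises even for one objective. Blocks of length $\delta$ require an integer $\delta$ and produce the factor $\lceil T/\delta\rceil$. Theorem 1 needs a real $\delta$ and the factor $T/\delta$, a point that MOL's final substitution passes over. Lemma 1 has this form already.

Tuning the parameters gives MOL's Corollary 1, together with the explicit version stated there as Theorem 2.

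**Corollary 1.** *Suppose Assumptions 1–3 hold and $G\sqrt{\gamma D/(8T)}\le V_T\le GT\sqrt{\gamma D/8}$. With $\eta=\frac2G\big(\frac{\gamma DV_T}{GT}\big)^{1/3}$ and $\alpha=\frac{8FG^2T^2}{V_T}$, OMMD-II satisfies*

$$R_{\rm MOD}(T)\le2(\gamma DG^2V_TT^2)^{1/3}+\frac\eta2\sum_{t=1}^T\min_{\lambda\in\Delta_m}Q_t(\lambda)\le3(\gamma DG^2)^{1/3}V_T^{1/3}T^{2/3}.$$

In MOL's regime $\Omega(1)\le V_T\le o(T)$, the condition on $V_T$ holds for all large $T$. Appendix B covers the other values.

## 5 Conclusions

We have derived the dynamic regret bound for OMMD, under its original hypotheses, by telescoping a Moreau envelope of the scalarized optimality gap. The multiple objectives enter through Proposition 1 and one application of Hölder's inequality. For $m=1$, the same argument is a block-free proof of the temporal-variability bound for mirror descent with a constant step size. As in MOL, the tuning requires knowledge of $T$ and $V_T$.

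## 6 Reproducibility Statement

The work is theoretical. Appendices C.1–C.3 contain the entire proof of Theorem 1 and invoke no result from MOL or the other cited papers.

# Appendix

Appendix A makes two observations about the weight solver, and Appendix B extends Corollary 1 to all values of $V_T$. Neither is needed for Theorem 1. Appendix C contains the proofs.

## A More Details of the Algorithm

Suppose that the solver uses $\|\cdot\|_2$ in $Q_t$ while the mirror step uses another geometry. Let $G_2$ bound the Euclidean norms of the gradients. Comparing $\lambda_t$ with $\lambda_{t-1}$ gives $\alpha\|\lambda_t-\lambda_{t-1}\|_1\le G_2^2$, and we still have $\|g_t\|_*\le G$. Under the hypotheses of Corollary 1, each summand in Theorem 1 is then at most $G^2+G_2^2$. Hence the final bound of the corollary holds with $3+G_2^2/G^2$ in place of $3$.

Now return to the solver of Algorithm 1. The map $\lambda\mapsto\|\nabla F_t(x_t)\lambda\|_*^2$ is $2G^2$-Lipschitz on $\Delta_m$ for $\|\cdot\|_1$. If $\alpha>2G^2$, the unique minimizer of $Q_t$ is therefore $\lambda_{t-1}$. For $\alpha=8FG^2T^2/V_T$ this happens whenever $V_T<4FT^2$, and OMMD-II then coincides with linear scalarization at $\lambda_0$. Our proof does not use this fact, since Theorem 1 also covers weights that move.

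## B More Details of Theoretical Analysis

**Corollary 2.** *Suppose Assumptions 1–3 hold, with any $V_T\ge0$. Put*

$$V=\max\Big\{V_T,\ G\sqrt{\tfrac{\gamma D}{8T}}\Big\},\qquad\eta=\max\Big\{\tfrac2G\big(\tfrac{\gamma DV}{GT}\big)^{1/3},\ \tfrac{4V}{G^2T}\Big\},\qquad\alpha=\tfrac{8FG^2T^2}{V}.$$

*Then OMMD-II satisfies*

$$R_{\rm MOD}(T)\le\max\Big\{3(\gamma DG^2V_TT^2)^{1/3},\ 6V_T,\ \tfrac{3G}2\sqrt{2\gamma DT}\Big\}.$$

These are the rates in MOL's appendix (Theorem 3 and Corollary 2), but our tuning differs for small $V_T$. A change is necessary, because the tuning there imposes $\eta\le4V_T/G^2$. To see this, take $\mathcal X=[0,1]$, $R(x)=x^2/2$, $x_1=1$ and $f_t^i(x)=x$ for all $t,i$. The assumptions hold with $F=G=D=\gamma=1$ and $V_T=T^{-2}$. If $\eta\le4/T^2$, the gap at round $t$ is $x_t\ge1-4/T$, so the regret is at least $T-4$. This example does not affect MOL's main theorem.

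## C Omitted Proofs

### C.1 Proof of Proposition 1

*Proof.* Let $\epsilon$ exceed the right-hand side, which is nonnegative. For every $u\in\mathcal K$ we have $\lambda^\top(F_t(x)-\epsilon\mathbf 1)<\lambda^\top F_t(u)$. Since $\lambda\ge0$, some $i$ satisfies $f_t^i(x)-\epsilon<f_t^i(u)$. Thus $\epsilon$ is feasible in Definition 2. ∎

### C.2 Proof of Lemma 1

*Proof.* Set $F_{T+1}=F_T$, and define

$$e_t(u)=\lambda_0^\top F_t(u)-\min_{\mathcal X}\lambda_0^\top F_t,\qquad v_t=\sup_{\mathcal X}\big|\lambda_0^\top(F_{t+1}-F_t)\big|,\qquad a_t=\frac\eta2\|g_t\|_*^2+2F\|\lambda_t-\lambda_0\|_1.$$

Then

$$R_{\rm MOD}(T)\le\sum_{t=1}^Te_t(x_t),\qquad e_{t+1}\le e_t+2v_t,\qquad\sum_{t=1}^Tv_t\le V_T.\tag{3}$$

The first inequality is Proposition 1. The second holds because the scalarized loss and its minimum each change by at most $v_t$. The third follows by averaging Assumption 2 with the weights $\lambda_0$.

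**One mirror step.** This part is the standard calculation (Beck and Teboulle, 2003). Fix $u\in\mathcal X$. The optimality condition for (1) gives

$$\begin{aligned}\eta\langle g_t,x_{t+1}-u\rangle&\le\langle\nabla R(x_{t+1})-\nabla R(x_t),u-x_{t+1}\rangle\\&=B_R(u,x_t)-B_R(u,x_{t+1})-B_R(x_{t+1},x_t).\end{aligned}$$

Young's inequality and (2) give

$$\eta\langle g_t,x_t-x_{t+1}\rangle\le\tfrac{\eta^2}2\|g_t\|_*^2+B_R(x_{t+1},x_t).$$

Convexity and Hölder's inequality give

$$e_t(x_t)-e_t(u)=\big(\lambda_t+(\lambda_0-\lambda_t)\big)^\top\big(F_t(x_t)-F_t(u)\big)\le\langle g_t,x_t-u\rangle+2F\|\lambda_t-\lambda_0\|_1.$$

Combining the three, we obtain

$$e_t(x_t)+\tfrac1\eta B_R(u,x_{t+1})\le e_t(u)+\tfrac1\eta B_R(u,x_t)+a_t.\tag{4}$$

**The potential.** Put $C=\gamma D/\eta$. For $t=1,\dots,T+1$, let

$$w_t=\min\{\delta,\,T+1-t\},\qquad\Phi_t=\min_{u\in\mathcal X}\Big\{w_te_t(u)+\tfrac1\eta B_R(u,x_t)\Big\},$$

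and let $u_t$ attain the minimum, as it may by compactness. Both terms in braces are nonnegative. At a zero of $e_t$, their sum is at most $C$ by (2). Hence

$$0\le w_te_t(u_t)\le\Phi_t\le C.\tag{5}$$

For $t\le T$, use $u_t$ as a candidate in $\Phi_{t+1}$. Applying (3) with $w_{t+1}\le\delta$, and then (4), gives

$$\begin{aligned}e_t(x_t)+\Phi_{t+1}&\le e_t(x_t)+\tfrac1\eta B_R(u_t,x_{t+1})+w_{t+1}e_t(u_t)+2\delta v_t\\&\le\Phi_t+(1+w_{t+1}-w_t)\,e_t(u_t)+2\delta v_t+a_t.\end{aligned}\tag{6}$$

If $w_t<\delta$, the coefficient $1+w_{t+1}-w_t$ is zero. If $w_t=\delta$, the coefficient is nonnegative and $e_t(u_t)\le C/\delta$ by (5). So we may replace $e_t(u_t)$ by $C/\delta$ in the last line of (6).

Now sum over $t=1,\dots,T$. The coefficients add up to $T+w_{T+1}-w_1=T-\delta$, and $\Phi_1-\Phi_{T+1}\le C$ by (5). With (3), this gives

$$R_{\rm MOD}(T)\le C+(T-\delta)\frac C\delta+2\delta V_T+\sum_{t=1}^Ta_t=\frac{\gamma DT}{\eta\delta}+2\delta V_T+\sum_{t=1}^Ta_t.\qquad∎$$

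### C.3 Proof of Theorem 1

*Proof.* Take $\delta=\eta G^2T/(4V_T)$, which lies in $[1,T]$ by the condition on $\eta$. The first two terms of Lemma 1 become $\eta G^2T/2$ and $4\gamma DV_T/(\eta^2G^2)$. By the triangle inequality and $\delta\ge1$,

$$2F\sum_{t=1}^T\|\lambda_t-\lambda_0\|_1\le2FT\delta\sum_{t=1}^T\|\lambda_t-\lambda_{t-1}\|_1=\frac\eta2\cdot\frac{FG^2T^2}{V_T}\sum_{t=1}^T\|\lambda_t-\lambda_{t-1}\|_1.$$

This proves the bound with the factor $1$, and hence with the factor $8$. ∎

### C.4 Proof of Corollary 1

*Proof.* Since $\eta^3=8\gamma DV_T/(G^4T)$, the condition on $V_T$ is equivalent to the step-size condition of Theorem 1. The first and last terms of that theorem both equal $(\gamma DG^2V_TT^2)^{1/3}$. By the choice of $\alpha$, its $t$-th summand is

$$Q_t(\lambda_t)=\min_{\lambda\in\Delta_m}Q_t(\lambda)\le Q_t(\lambda_{t-1})\le G^2.$$

The middle term is therefore at most $\eta G^2T/2=(\gamma DG^2V_TT^2)^{1/3}$. ∎

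### C.5 Proof of Corollary 2

*Proof.* Assumption 2 holds with $V$ in place of $V_T$. If $V\le GT\sqrt{\gamma D/8}$, the tuning is that of Corollary 1 for $V$, so the regret is at most $3(\gamma DG^2VT^2)^{1/3}$. This is the first entry of the maximum when $V=V_T$, and the third otherwise.

If $V>GT\sqrt{\gamma D/8}$, then $V=V_T$ and $\eta=4V_T/(G^2T)$. Theorem 1 and $Q_t(\lambda_t)\le G^2$ give

$$R_{\rm MOD}(T)\le4V_T+\frac{\gamma DG^2T^2}{4V_T}\le6V_T.\qquad∎$$
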